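# A COMPARISON THEOREM WITHOUT THE SURROGATE APPROXIMATION ERROR

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ be a random pair in $\mathcal X\times\{\pm1\}$, with $\eta(x)=P(Y=1\mid X=x)$. A *rule* is a measurable function $g:\mathcal X\to[-1,1]$. It predicts $+1$ with probability $(1+g(x))/2$, so its probability of error is
$$r(g)=\tfrac12\big(1-\mathbf E\,Yg(X)\big).$$
The risk of a real function $f$ is $R(f)=r(\operatorname{sign}f)$, where $\operatorname{sign}0=0$, and $R^*$ is the Bayes risk. Large margin methods work instead with $R_\phi(f)=\mathbf E\,\phi(Yf(X))$, whose infimum over measurable functions is $R_\phi^*$. Throughout, $\phi:\mathbb R\to[0,\infty)$ is convex and classification-calibrated, that is, differentiable at $0$ with $\phi'(0)<0$. We scale it so that $\phi'(0)=-1$.

The comparison theorem of Bartlett, Jordan and McAuliffe [4, 5], which extends that of Zhang [22], gives for $f$ in a class $\mathcal F$
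$$\psi\big(R(f)-R^*\big)\le\Big(R_\phi(f)-\inf_{\mathcal F}R_\phi\Big)+\Big(\inf_{\mathcal F}R_\phi-R_\phi^*\Big).\tag{1}$$
An algorithm controls only the first term. For the quadratic, logistic and exponential losses, the second is small only if $\mathcal F$ can model all of $\eta$, although classification requires just the sign of $2\eta-1$. Freund and Schapire [11] raised this objection, and asked what can be proved when the approximation error does not vanish. The closest later work is of four kinds.

- The $\mathcal H$-consistency bounds of Awasthi, Mao, Mohri and Zhong [1] replace the second term by a minimizability gap. The two coincide when $\mathcal F$ contains the constants. The gap remains in the recent bounds for smooth losses with a linear transform [17].
- For linear classes, minimizing a convex loss can give a very poor classifier; see Long and Servedio [16] and Ben-David, Loker, Srebro and Sridharan [6].
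- For the hinge loss it is enough to approximate the Bayes classifier. Kitagawa, Sakaguchi and Tetenov [13] show that hinge losses alone respect arbitrary restrictions on the decision set, and give sufficient conditions on $\mathcal F$ for these losses.
- For order restrictions [3], total variation [9, 10] and Lovász extensions [2], level sets of the solution of a convex problem solve a discrete problem. Bach [2] also treats approximate solutions.

We show that the second term of (1) can be replaced by an approximation error for the classifier alone, for every convex calibrated loss, provided that soft thresholding does not increase the penalty $J$. For the hinge, quadratic, logistic and exponential losses the result reads
$$\psi\Big(\big(R(f)-R^*-A(\lambda)\big)_+\Big)\le R_\phi(f)+\lambda J(f)-\inf\,(R_\phi+\lambda J),\tag{2}$$
where
$$A(\lambda)=\inf_{\text{rules }g}\big\{2(r(g)-R^*)+\lambda J(g)\big\}.$$
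Taking $J\equiv0$ gives back the theorem of [4] for these losses. The condition also holds for Lipschitz, first-order Sobolev and graph Laplacian penalties, which the level set arguments do not cover.

We then prove a converse. Under a mild regularity assumption, any penalty that violates the condition has an exact minimizer that does worse than a coin toss on some distribution. Finally, we obtain rates of convergence that require no smoothness of $\eta$.

**1. The comparison theorem.** A *penalty* is a map $J$ from measurable real functions to $[0,\infty]$ such that $J(0)=0$, $J(tf)=tJ(f)$ for $t>0$, and $J(f+h)\le J(f)+J(h)$. Kernel norms and the $\ell_1$ norms used in boosting are penalties. So is the function equal to $0$ on a convex cone containing $0$ and to $\infty$ off it.

For $a\ge0$, define clipping and soft thresholding by
$$c_a(z)=\max\{-a,\min\{z,a\}\},\qquad s_a(z)=z-c_a(z).$$
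They act pointwise on functions and vectors.

DEFINITION 1. The *shrinkage constant* $\kappa=\kappa(J)$ is the least $k\ge0$ such that
$$J(s_af)\le J(f)+ka\qquad\text{for all }f\text{ and all }a>0.$$
If there is no such $k$, then $\kappa=\infty$.

The map $s_a$ is odd, nondecreasing and 1-Lipschitz. It therefore increases none of $|f(x)|$, $|f(x)+f(x')|$ and $(f(x)-f(x'))_+$. Hence $\kappa=0$ for $L_p$ norms, Lipschitz and Hölder seminorms, first-order Sobolev norms, graph Laplacian seminorms, total variation and monotonicity constraints. Sums and maxima of these also have $\kappa=0$.

Write $\phi(z)=\phi(0)+\phi_e(z)-\phi_o(z)$, where
$$\phi_e(z)=\frac{\phi(z)+\phi(-z)}2-\phi(0)\ge0,\qquad \phi_o(z)=\frac{\phi(-z)-\phi(z)}2.$$

DEFINITION 2. For $\theta\in[0,1]$ and $\tau\ge0$, let
$$\begin{aligned}\psi(\theta,\tau)&=\sup_{a\ge0}\Big\{\phi(0)-\frac{1+\theta}2\phi(a)-\frac{1-\theta}2\phi(-a)-\tau a\Big\}\\&=\sup_{a\ge0}\big\{\theta\phi_o(a)-\phi_e(a)-\tau a\big\}.\end{aligned}$$
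For $\theta<0$, let $\psi(\theta,\tau)=0$.

The function $\psi(\theta)=\psi(\theta,0)$ is the $\psi$-transform in (1). The expression in braces is concave in $a$, vanishes at $0$ and has slope $\theta-\tau$ there. Thus $\psi(\theta,\tau)>0$ exactly when $\theta>\tau$.

THEOREM 3. *Let $J$ be a penalty with $\kappa<\infty$. Fix any distribution, any $f$ with $R_\phi(f)+J(f)<\infty$, and any rule $g$ with $J(g)<\infty$. Define $\Delta$ and $\tau$ in either of the following ways.*

1. *(Penalized form.) For $\lambda>0$,*
$$\Delta=R_\phi(f)+\lambda J(f)-\inf\,(R_\phi+\lambda J),\qquad \tau=\lambda\big(J(g)+\kappa\big).$$
2. *(Constrained form.) For $B>0$ and $f\in\mathcal F=\{J\le B\}$,*
$$\Delta=R_\phi(f)-\inf_{\mathcal F}R_\phi,\qquad \tau=\phi(0)\big(J(g)+\kappa\big)/B.$$

*Then*
$$\psi\Big(R(f)-R^*-2\big(r(g)-R^*\big),\ \tau\Big)\le\Delta.\tag{3}$$
*Moreover, if $\Delta=0$, then*
$$R(f)\le r(g)+\tau/2.\tag{4}$$

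In particular, if $\kappa=0$ and a Bayes rule has zero penalty, the second term of (1) can simply be deleted.

The proof moves $f$ in a direction close to $g-\operatorname{sign}f$. Kalai and Kanade [12] use this direction in agnostic boosting, where they make it available by adding $-\operatorname{sign}f$ to the candidate updates. Here $\kappa$ measures what the penalty itself charges for the move.

PROOF. Convexity gives $\phi(s+c)-\phi(s+b)\ge\phi(c)-\phi(b)$ whenever $s(c-b)\ge0$. This condition holds for $s=s_a(z)$, $c=c_a(z)$ and $|b|\le a$. Fix $a>0$, and take $z=Yf(X)$ and $b=aYg(X)$. The function $h=s_af+ag$ then satisfies
$$R_\phi(c_af)-R_\phi(ag)\le R_\phi(f)-R_\phi(h).\tag{5}$$
Also,
$$J(h)\le J(s_af)+aJ(g)\le J(f)+a\big(J(g)+\kappa\big).$$
In the penalized form, the right side of (5) is therefore at most $\Delta+\tau a$.

In the constrained form, put $t=a(J(g)+\kappa)/B$. Then $h/(1+t)\in\mathcal F$, so
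$$\inf_{\mathcal F}R_\phi\le\frac{R_\phi(h)+t\phi(0)}{1+t}\le R_\phi(h)+\tau a.$$
Again the right side of (5) is at most $\Delta+\tau a$.

Call $a>0$ *admissible* if $\phi$ is nonincreasing on $(-\infty,a]$. All small $a$ are admissible. For admissible $a$, the odd function $\phi_o$ is increasing on $[-a,a]$. Moreover $\phi_o(a)\ge a/2$, because $\phi(-a)\ge\phi(0)+a$. Hence
$$T_af=\phi_o(c_af)/\phi_o(a)$$
is a rule with the same sign as $f$. Using $\phi_e\ge0$ in the first line below and convexity in the second, we have
$$\begin{aligned}R_\phi(c_af)&\ge\phi(0)-\phi_o(a)\,\mathbf E\,YT_af(X),\\ R_\phi(ag)&\le\phi(0)+\phi_e(a)-\phi_o(a)\,\mathbf E\,Yg(X).\end{aligned}$$
Substitution in (5) yields
$$2\phi_o(a)\big(r(T_af)-r(g)\big)-\phi_e(a)-\tau a\le\Delta.\tag{6}$$

Let $g^*=\operatorname{sign}(2\eta-1)$. Since $T_af$ has the sign of $f$,
$$\begin{aligned}2\big(r(T_af)-R^*\big)&=\mathbf E\,|2\eta-1|\,(1-g^*T_af)\\&\ge\mathbf E\,|2\eta-1|\,\mathbf 1\{g^*f\le0\}\ \ge\ R(f)-R^*.\end{aligned}\tag{7}$$
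Let $\theta\le1$ be the first argument of $\psi$ in (3). We may assume $\theta\ge0$. By (6) and (7), $\theta\phi_o(a)-\phi_e(a)-\tau a\le\Delta$ for every admissible $a$. Beyond the admissible range, both $\phi(a)$ and $\phi(-a)$ are nondecreasing in $a$, so larger values do not raise the supremum in Definition 2. This proves (3).

If $\Delta=0$, divide (6) by $a$ and let $a\downarrow0$. Then $\phi_o(a)/a\to1$, $\phi_e(a)/a\to0$ and $T_af\to\operatorname{sign}f$ pointwise. Dominated convergence gives (4). □

For the hinge loss, $\psi(\theta,\tau)=(\theta-\tau)_+$. The losses $(1-z)^2/2$, $2\log(1+e^{-z})$ and $e^{-z}$ satisfy $\phi_o(a)\ge a$ for all $a\ge0$. In all four cases $\psi(\theta,\tau)\ge\psi((\theta-\tau)_+)$, and (2) follows by optimizing over $g$.

The gain over (1) is not a matter of constants. Let $X$ be uniform on $[0,1]$, let $J$ be the Lipschitz constant, and let $\eta$ alternate between $2/3$ and $5/6$ on intervals of length $1/N$. For the quadratic loss and any fixed $B$, the second term of (1) tends to $1/72$ as $N\to\infty$. Theorem 3 with $g\equiv1$ removes this term for every $N$.

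Neither the transform nor the factor $2$ in (3) can be improved.

- Let $\mathcal X$ be one point, with $\eta=(1+\theta)/2$, $\lambda J(f)=\tau|f|$, $g=1$ and $f=-\varepsilon$. Then $R(f)-R^*=\theta$ and $r(g)=R^*$, while $\Delta\to\psi(\theta,\tau)$ as $\varepsilon\downarrow0$.
- Let $\mathcal X=\{1,2\}$, with equal masses and labels $+1$ and $-1$, and impose $f(1)\le f(2)$. The zero function is a minimizer. For $f=(-\varepsilon,\varepsilon)$ and $g=0$ we have $\tau=0$ and $\Delta\to0$, while $R(f)-R^*=1=2(r(g)-R^*)$.

**2. Which penalties admit such a theorem?** We next show that $\kappa$ is the best possible constant in (4), for each penalty and each loss. For this we need $J$ to be recoverable from finite sets. Assume that singletons are measurable. For finite $S\subset\mathcal X$ and $v\in\mathbb R^S$, put
$$J_S(v)=\inf\{J(f):f|_S=v\}.$$

DEFINITION 4. A penalty is *finitely determined* if these infima are attained, each $J_S$ is lower semicontinuous, and $J(f)=\sup_SJ_S(f|_S)$ for all $f$.

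Such a penalty is lower semicontinuous under pointwise convergence. Examples are kernel norms, Lipschitz constants, and norms on finite-dimensional function spaces, extended by $\infty$. In this section a *minimizer* is a minimizer of $R_\phi+\lambda J$.

THEOREM 5. *For a finitely determined penalty $J$ and $0\le k<\infty$, the four statements below are equivalent.*

1. $\kappa(J)\le k$.
2. *For every distribution, every $\lambda>0$, every minimizer $f$ and every rule $g$,*
$$R(f)\le r(g)+\lambda\big(J(g)+k\big)/2.$$
3. *For every finitely supported distribution, every $\lambda>0$ and every minimizer $f$,*
$$R(f)\le(1+\lambda k)/2.$$
4. *For every finite $S$, every $v\in\mathbb R^S$ and every $\xi\in\partial J_S(v)$,*
$$\langle\xi,\operatorname{sign}v\rangle\ge-k.$$

With $k=0$ this is a dichotomy. Either Theorem 3 holds with $\kappa=0$, or some minimizer has risk greater than $1/2$. Which case occurs does not depend on $\phi$.

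Statement 4 is an inequality of Kato's type. Its connection with contractions is familiar from semigroup theory [7, 8], and we borrow from there the use of the Moreau envelope. For a proper, lower semicontinuous, convex function $V$ on $\mathbb R^S$, this is
$$V_\mu(u)=\min_p\big\{V(p)+\|u-p\|^2/(2\mu)\big\},\qquad\mu>0.$$
It is continuously differentiable, and the minimizing $p$ satisfies
$$\nabla V_\mu(u)=(u-p)/\mu\in\partial V(p).$$
As $\mu\downarrow0$, we have $V_\mu\uparrow V$, and $p\to u$ if $V(u)<\infty$; see [8], Chapter II.

Since $J_S$ is sublinear, $\xi\in\partial J_S(v)$ holds exactly when $\langle\xi,\cdot\rangle\le J_S$ with equality at $v$. The next lemma turns any such subgradient into a classification problem.

LEMMA 6. *Let $J$ be finitely determined and $\xi\in\partial J_S(v)$. For all small $\varepsilon>0$ there are a distribution on $S\times\{\pm1\}$, a number $\lambda_\varepsilon>0$ and a minimizer $f_\varepsilon$ such that $f_\varepsilon|_S=\varepsilon v$ and*
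$$\frac{1-2R(f_\varepsilon)}{\lambda_\varepsilon}\to\langle\xi,\operatorname{sign}v\rangle\qquad\text{as }\varepsilon\downarrow0.$$

PROOF. Choose $w(x,y)\in-\partial\phi(\varepsilon yv_x)$. These numbers tend to $1$, because $\phi$ is differentiable at $0$. Give $(x,y)$ the mass
$$\pi(x,y)=\lambda_\varepsilon\,\frac{1+(y\xi_x)_+}{w(x,y)},$$
where $\lambda_\varepsilon$ makes the total mass one. Then $\sum_y y\,w(x,y)\pi(x,y)=\lambda_\varepsilon\xi_x$, so $-\lambda_\varepsilon\xi$ is a subgradient of $R_\phi$ at $\varepsilon v$.

Since $\xi\in\partial J_S(\varepsilon v)$, the vector $\varepsilon v$ minimizes $R_\phi+\lambda_\varepsilon J_S$. An extension $f_\varepsilon$ of least penalty is therefore a minimizer. Finally,
$$1-2R(f_\varepsilon)=\sum_x\operatorname{sign}(v_x)\sum_y y\,\pi(x,y),$$
and $\lambda_\varepsilon^{-1}\sum_y y\,\pi(x,y)\to\xi_x$. □

PROOF OF THEOREM 5. Statement 1 implies 2 by (4). Statement 2 implies 3 on taking $g=0$, and 3 implies 4 by Lemma 6.

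Assume 4, and put $V=J_S$. Given $u$, let $p$ be as above and $\xi=(u-p)/\mu$. The sign function is nondecreasing, so
$$\langle\nabla V_\mu(u),\operatorname{sign}u\rangle\ge\langle\xi,\operatorname{sign}p\rangle\ge-k.$$
The path $a\mapsto s_av$ is piecewise linear, with derivative $-\operatorname{sign}(s_av)$ at all but finitely many points. Integration along it gives $V_\mu(s_av)\le V_\mu(v)+ka$. Letting $\mu\downarrow0$, we get
$$J_S(s_av)\le J_S(v)+ka.\tag{8}$$
Take $v=f|_S$ and the supremum over $S$ to obtain statement 1. □

For a strictly positive definite kernel the criterion is explicit: $\kappa=0$ if and only if every inverse Gram matrix $M$ is diagonally dominant. Indeed, statement 4 with $k=0$ says that $\langle Mv,\operatorname{sign}v\rangle\ge0$ for all $v$. Sufficiency follows from
$$\langle Mv,\operatorname{sign}v\rangle\ge\sum_x|v_x|\Big(M_{xx}-\sum_{x'\ne x}|M_{xx'}|\Big).$$
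For necessity, take $v_x=1$ and $v_{x'}=-\varepsilon\operatorname{sign}M_{xx'}$ for $x'\ne x$, and let $\varepsilon\downarrow0$.

The Gaussian kernel has $\kappa=\infty$, since its space consists of smooth functions and soft thresholding creates corners. So does the $\ell_1$ norm over decision stumps on $\{0,1\}^2$, since $s_1(x_1+x_2)=x_1x_2$ is not additive. For these penalties statement 2 fails for every finite $k$.

A stronger requirement is that $\operatorname{sign}f$ should itself solve the penalized classification problem. In the next theorem, the implication from 1 to 2 is a form of the thresholding principle of [2, 3, 9, 10]. The converse identifies all finitely determined penalties that obey this principle.

THEOREM 7. *For a finitely determined penalty $J$, the three statements below are equivalent.*

1. *$J(f)=J(c_af)+J(s_af)$ for all $f$ and all $a>0$.*
2. *For every distribution, every $\lambda>0$ and every minimizer $f$, the rule $\operatorname{sign}f$ minimizes $r+\lambda J/2$ over all rules.*
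3. *For every finitely supported distribution, every $\lambda>0$ and every minimizer $f$,*
$$R(f)+\lambda J(\operatorname{sign}f)/2\le1/2.$$

PROOF. Assume 1. For a minimizer $f$ and a rule $g$ with $J(g)<\infty$, the right side of (5) is at most
$$\lambda\big(J(h)-J(f)\big)\le\lambda\big(aJ(g)-J(c_af)\big).$$
Thus (6) holds with $\Delta=0$ and with $\tau$ replaced by $\lambda(J(g)-J(c_af/a))$. Divide by $a$ and let $a\downarrow0$. Since $c_af/a\to\operatorname{sign}f$ pointwise, lower semicontinuity gives 2. Statement 3 follows on comparing with $g=0$.

Assume 3, and put $V=J_S$. Lemma 6 and the inequality $J(\operatorname{sign}f_\varepsilon)\ge V(\operatorname{sign}v)$ give
$$\langle\xi,\operatorname{sign}v\rangle\ge V(\operatorname{sign}v)\qquad\text{whenever }\xi\in\partial V(v).\tag{9}$$
In particular, (8) holds with $k=0$. We claim that every $v\ne0$ satisfies
$$V(v)=V(s_mv)+mV(\sigma),\tag{10}$$
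where $\sigma=\operatorname{sign}v$ and $m$ is the smallest nonzero $|v_x|$.

We use downward induction on the number of nonzero coordinates. By subadditivity, it suffices to prove the inequality $\ge$ when $V(v)<\infty$. Fix $0<t<m$ and put $u=s_tv=v-t\sigma$. By (8), $V(u)<\infty$, so the minimizer $p$ in $V_\mu(u)$ tends to $u$ as $\mu\downarrow0$. Let $\xi=(u-p)/\mu$. Let $b$ be the largest $|p_x|$ among coordinates with $v_x=0$, with $b=0$ if there are none. For small $\mu$ we have $\operatorname{sign}(s_bp)=\sigma$.

For $0\le b'<b$, the vector $s_{b'}p$ has more nonzero coordinates than $v$. Repeated use of the induction hypothesis therefore gives
$$p=s_bp+\sum_im_i\sigma_i,\qquad V(p)=V(s_bp)+\sum_im_iV(\sigma_i),$$
where $m_i>0$ and the sums are empty if $b=0$. Since $\langle\xi,\cdot\rangle\le V$ with equality at $p$, equality also holds at $s_bp$. Hence $\xi\in\partial V(s_bp)$, and (9) gives $\langle\xi,\sigma\rangle\ge V(\sigma)$. It follows that
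$$V(v)\ge\langle\xi,p\rangle+\langle\xi,u-p\rangle+t\langle\xi,\sigma\rangle\ge V(p)+tV(\sigma).$$
Let $\mu\downarrow0$ and then $t\uparrow m$. Lower semicontinuity proves (10).

Iterating (10), we obtain
$$V(v)=\int_0^\infty V(\operatorname{sign}s_tv)\,dt.$$
Applied to $c_av$ and to $s_av$, the same formula gives the parts of this integral below and above $a$. So $V(v)=V(c_av)+V(s_av)$. With $v=f|_S$, all three terms are nondecreasing in $S$, and the supremum over $S$ gives 1. □

**3. Rates of convergence.** The preceding theorems hold for every distribution, including the empirical distribution of an i.i.d. sample of size $n$. Let $\hat r$ and $\hat R_\phi$ be the empirical risks, and let $\hat f$ minimize $\hat R_\phi+\lambda J$. With independent random signs $\epsilon_i$, put
$$\rho_n=\mathbf E\sup_{J(h)\le1}\Big|\frac1n\sum_{i=1}^n\epsilon_ih(X_i)\Big|.$$
We assume that $\hat f$ exists and that it and the suprema involved are measurable.

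COROLLARY 8. *Suppose that $\kappa(J)=0$ and $\phi_e(a)=O(a^2)$ as $a\to0$. Then*
$$\mathbf ER(\hat f)-R^*\le2A(\lambda)+C\sqrt{\rho_n/\lambda},$$
*where $C$ depends only on the restriction of $\phi$ to a neighborhood of $0$.*

PROOF. Choose an admissible $a_1$ and constants $\beta,L$ such that, on $[-a_1,a_1]$, we have $\phi_e(a)\le\beta a^2$ and $\phi_o$ is $L$-Lipschitz. For $0<a\le a_1$, inequality (6) and $\phi_o(a)\ge a/2$ give
$$\hat r(T_a\hat f)\le\hat r(g)+\lambda J(g)+\beta a.$$
Comparison with the zero function shows that $J(\hat f)\le\phi(0)/\lambda$. The map $T_a$ vanishes at $0$ and is $(2L/a)$-Lipschitz. Composition with such a map multiplies a Rademacher average by at most $4L/a$ ([15], Theorem 4.12). Symmetrization therefore yields
$$\mathbf E\big[r(T_a\hat f)-\hat r(T_a\hat f)\big]\le\frac{4L\phi(0)\rho_n}{\lambda a}.$$
Now apply (7), optimize over $g$, and take $a=\sqrt{\rho_n/\lambda}$, or let $a\downarrow0$ if $\rho_n=0$. If this choice exceeds $a_1$, the bound is trivial for $C\ge1/a_1$. □

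Koltchinskii's consistency theorem [14] assumes that the $\phi$-approximation error vanishes, and restricts the growth of $\phi$ over the range of the class. For these penalties, Corollary 8 needs neither assumption.

Koltchinskii also asked whether a convex method over a suitable base class could reproduce the rates of Tsybakov [20]. Theorem 7 gives a partial answer. Let $\mathcal X=[0,1)^d$ with $d\ge3$, and let $n\ge3$. Take as base functions $h_Q=|Q|^{-1/2}\mathbf 1_Q$, where $Q$ ranges over the half-open dyadic cubes of volume $|Q|\ge(\log n)/n$, and put
$$J(f)=\inf\Big\{\sum_Q|\alpha_Q|:f=\sum_Q\alpha_Qh_Q\Big\}.$$
The square root weights and the box-counting argument below come from the analysis of dyadic trees by Scott and Nowak [18], who minimize the 0–1 loss. For $\ell_1$ penalties with the hinge loss, see [19].

COROLLARY 9. *Suppose that $P(X\in Q)\le c_0|Q|$ for all dyadic cubes. Let $g^*$ be a $\pm1$-valued Bayes rule, and let $U_j$ be the union of the dyadic cubes of side $2^{-j}$ on which it is not constant. Suppose that for some $c_1,\nu\ge1$ and every $j$, there are at most $c_12^{j(d-1)}$ such cubes and*
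$$\mathbf E\,|2\eta-1|\,\mathbf 1_{U_j}\le c_12^{-j\nu}.$$
*Take $\lambda=4\sqrt{c_0(\log n)/n}$. Then*
$$\mathbf ER(\hat f)-R^*\le C\Big(\frac{\log n}{n}\Big)^{\nu/(2\nu+d-2)},$$
*where $C$ depends only on $c_0$, $c_1$, $d$ and $\nu$, and not on the loss.*

PROOF. Summing coefficients along branches of the dyadic tree gives
$$J(f)=\min_F\sum_Q|Q|^{1/2}\,\big|F(Q)-F(\text{parent of }Q)\big|.$$
Here $F$ agrees with $f$ on the smallest cubes and is $0$ at a formal parent of the root. The maps $c_a$ and $s_a$ are nondecreasing, vanish at $0$ and sum to the identity. So each absolute increment of $F$ is the sum of those of $c_aF$ and $s_aF$. Together with subadditivity, this gives statement 1 of Theorem 7.

Each variable $Yh_Q(X)$ has variance at most $c_0$ and is bounded by $\sqrt{n/\log n}$. Since $c_0\ge1$, Bernstein's inequality shows that its sample mean deviates from its mean by more than $\lambda$ with probability at most $2n^{-2}$. There are at most $2n$ cubes. Hence, with probability at least $1-4/n$, every rule satisfies $|r(g)-\hat r(g)|\le\lambda J(g)/2$. On this event, Theorem 7 gives
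$$R(\hat f)\le\hat r(\operatorname{sign}\hat f)+\tfrac\lambda2J(\operatorname{sign}\hat f)\le\hat r(g)+\tfrac\lambda2J(g)\le r(g)+\lambda J(g).\tag{11}$$

Let $j$ be the largest integer with $2^{j(2\nu+d-2)}\le n/\log n$. Because $\nu\ge1$, cubes of side $2^{-j}$ are in the base class. Let $g$ equal $g^*$ off $U_j$ and $0$ on $U_j$, so that $r(g)-R^*\le c_12^{-j\nu}$.

This $g$ is a signed sum of indicators of maximal cubes on which $g^*$ is constant. Unless it is the root, such a cube has a parent on which $g^*$ is not constant. So at most $2c_12^{i(d-1)}$ of them have side $2^{-i}$, and
$$J(g)\le1+2c_1\sum_{i=1}^j2^{i(d/2-1)}\le C\,2^{j(d/2-1)}.$$
Substitution in (11) completes the proof. □

The procedure does not use $\nu$, and its rate is minimax up to the logarithmic factor. To see this, let $X$ be uniform and let $m$ be a power of $2$ with $m^{2\nu+d-2}\asymp n$. On each of the $m^{d-1}$ cubes of side $1/m$ along one face, set $2\eta-1=\pm m^{1-\nu}/2$. Elsewhere set $\eta=1/2$ and $g^*=1$. All these distributions satisfy the assumptions, since $U_j$ is empty when $2^j\ge m$. Changing one sign gives a Kullback–Leibler divergence $O(nm^{-d}m^{2-2\nu})=O(1)$ between the laws of the sample. Misclassifying one cube costs $m^{1-\nu-d}/2$. Assouad's lemma ([21], Theorem 2.12) thus gives a lower bound of order $m^{-\nu}\asymp n^{-\nu/(2\nu+d-2)}$.

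**4. Final remarks.** Inequality (1) does not require convexity of $\phi$, whereas our results do. Calibration alone would not suffice. For the calibrated loss $\phi(z)=\mathbf 1\{z<1\}$, take one point with $\eta=1/4$ and the constraint $f\ge0$, which has $\kappa=0$. Every minimizer then has risk $3/4$.

Two questions remain open here. Corollary 9 does not exploit boundaries smoother than Lipschitz, so it does not reach Tsybakov's rates faster than $n^{-1/2}$. Also, Theorem 5 rules out a distribution-free bound of the form (4) for Gaussian kernels and for stumps in the plane, but it does not say what survives under assumptions on the law of $X$.
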